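\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{myTheo}{Theorem}
\newtheorem{myCor}{Corollary}
\newtheorem{myDef}{Definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myPro}{Proposition}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}

\title{Collaborative Learning on Two Time Scales: Sequential Policy Improvement Can Take Exponential Time at Every Fixed Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slow agent and a fast agent, such as a satellite and a user equipment (UE), are often trained by letting each improve its own policy. For one agent and a fixed discount factor, policy iteration ends after polynomially many steps. We show that this guarantee fails for two agents, even with a shared state, a common reward and exact action values. We consider all updates in which, at each state, an agent changes its mixed action only if its expected action value does not fall. These include greedy, best-response and tabular gradient updates, with any step sizes and in any order. For every fixed rational discount factor and every cycle length, we construct a problem with $N$ states and two actions per agent in which every equilibrium is optimal. Yet, from any initial policy that takes prescribed actions at two states, a constant optimality gap persists for at least $2^{N-3}$ updates. For polynomial-space rules that use deterministic policies and stop at an equilibrium, deciding whether the final policy is optimal is PSPACE-complete. Both obstacles disappear if the fast agent sees the slow agent's action one slot earlier and computes a best response to every such action. The optimum is then reached in a number of rounds that is linear in the number of slow state-action pairs and independent of the cycle length.
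\end{abstract}

\section{Introduction}

In a non-terrestrial network, a low-earth orbit satellite has little computing power and revises its beam only once every $T$ time slots. The UE on the ground can adapt in every slot. Cao \emph{et al.} \cite{Cao} proposed to train the two as separate reinforcement learning agents which improve their policies in turn. They identified the convergence of such multi-time-scale schemes as the central open issue. From monotonic policy improvement and the separation of time scales \cite{Borkar}, they argued that the policies converge to the optimum, in a time that grows only logarithmically with the number of states and actions.

It is well known that improvement by one agent at a time can stop at a suboptimal equilibrium. The designer of such a scheme therefore needs answers to two questions. If there is no suboptimal equilibrium, is convergence fast? If there may be one, can we tell whether the scheme will avoid it?

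For a single agent both answers are favorable. Policy iteration always finds the optimum, and it does so in polynomially many steps when the discount factor is fixed \cite{Ye,HMZ}. One might expect a second, fully cooperative agent to cost at most a polynomial factor. One might also expect that letting the fast agent converge between the updates of the slow agent would help.

In this paper, we show that both expectations fail. We work with finite models, a common reward and exact action values, so the failure is not caused by conflicting interests, sampling or function approximation. The contributions are as follows.
\begin{itemize}
\item \emph{Convergence time.} For every rational discount factor and every $T$, we construct an $N$-state problem in which every equilibrium is optimal. From any initial policy with prescribed actions at two states, \emph{every} sequence of statewise improving updates needs at least $2^{N-3}$ steps to approach the optimum (Theorem~\ref{thm:time}). The bound allows randomized policies, arbitrary step sizes, and sequential or simultaneous updates.

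\item \emph{Convergence to the optimum.} For polynomial-space rules that make such updates through deterministic policies and stop at an equilibrium, it is PSPACE-complete to decide whether the final policy is optimal (Theorem~\ref{thm:pspace} and Corollary~\ref{cor:pspace}). The optimum itself is computable in polynomial time.

\item \emph{A remedy.} Suppose that the satellite announces its action before the UE acts, and that the UE computes a best response to every possible announcement. Then the optimum is reached in a number of rounds that does not depend on $T$ or on the number of UE actions (Proposition~\ref{pro:announce}). This part adapts a known argument.
\end{itemize}

Section II reviews related work, and Section III defines the model and the class of updates. Section IV gives the construction and the results. Section V compares the bounds and states their limits, and Section VI concludes. Proofs are in the appendices.

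\section{Related Work}

Markov decision processes (MDPs) with several decision time scales were studied in \cite{Chang}, and related planning and learning methods appear in \cite{Wang,Emami}. For cooperative agents, agent-by-agent policy iteration was shown in \cite{Bertsekas} to terminate at a policy which no single agent can improve. Sequential trust region updates with monotonic improvement were developed in \cite{Kuba}. In \cite{Leonardos}, independent policy gradient was shown to find an $\epsilon$-equilibrium in time polynomial in $1/\epsilon$. These results do not bound the time needed to approach an optimal policy. Settings in which a later agent observes the action of an earlier one were treated in \cite{Bertsekas,Kao}.

For one agent and a fixed discount factor, Howard's policy iteration is strongly polynomial \cite{Ye,HMZ,Scherrer}. Exponential lower bounds for it \cite{Fearnley,Hollanders}, including the recent one for deterministic MDPs \cite{Zhong}, therefore need undiscounted rewards or a discount factor that tends to one. Other lower bounds concern particular rules, such as single-switch policy iteration \cite{MC}, softmax policy gradient \cite{Li} and fictitious play \cite{Panageas}. In \cite{FS}, predicting the outcome of Dantzig's switching rule was proved PSPACE-complete.

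Instances in which all improving paths are exponentially long are known in local search \cite{SY} and in congestion games with many players \cite{FPT}. There, finding any local optimum is PLS-complete. In our setting there are two players, the model is an explicit table, and a global optimum is easy to compute. To our knowledge, no superpolynomial lower bound on the number of alternating best responses was known in this setting at a fixed discount factor.

We use two earlier ideas. Our chain of sign reversals is the Klee--Minty device, which was applied to MDPs in \cite{MC}. Driving an iterated circuit by an exponential clock follows \cite{FS}. The ingredient specific to two agents is a $2\times2$ coordination barrier which opens only after other states have finished improving. It closes the short paths that a single agent could take.

\section{System Model and Problem Formulation}

\subsection{System Model}

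Let $\mathcal S$, $\mathcal A$ and $\mathcal B$ be finite sets of states, satellite actions and UE actions. Time is divided into cycles of $T$ slots, indexed by $p=0,\ldots,T-1$. Both agents observe the state.

At the start of a cycle in state $s$, the satellite draws an action $a$ from $\pi_H(\cdot|s)$ and holds it for $T$ slots. In slot $0$, the UE draws $b$ from $\pi_L(\cdot|s)$ without knowing $a$. From slot $1$ on it knows $a$, for example from its measurements, and it draws $b$ from $\pi_L(\cdot|p,s,a)$, where $s$ is the current state. In slot $p$ the agents receive the common reward $r_p(s,a,b)$, and the state moves according to $P_p(\cdot|s,a,b)$. Rewards in cycle $k$ are weighted by $\gamma^k$, where $0<\gamma<1$.

For a joint policy $\pi=(\pi_H,\pi_L)$, let $V^\pi(s)$ be the expected return when a cycle starts in $s$. Let $Q^\pi(s,a,b)$ be this return given the first-slot actions $(a,b)$. The optimal value $V^*$ is attained by a deterministic policy \cite{Puterman}. This model is a favorable idealization of \cite{Cao}, where the agents have separate observations and rewards and use neural networks.

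\begin{myDef}
A policy $\pi$ is an \emph{equilibrium} if neither agent can raise $V^\pi$ at any state by changing only its own policy.
\end{myDef}

By the policy improvement theorem, the first-slot mixed actions of an equilibrium at each state $s$ form a Nash equilibrium of the common-payoff matrix $Q^\pi(s,\cdot,\cdot)$.

\subsection{Policy Updating Mechanism}

\begin{myDef}\label{def:local}
Evaluate the current policy $\pi$ and keep the matrices $Q^\pi(s,\cdot,\cdot)$ fixed. In a \emph{move} at state $s$, an agent replaces its first-slot mixed action by one whose expected $Q^\pi$, against the other agent's current mixed action, is at least as large. A \emph{local update} is any finite sequence of moves, made by one agent at a time or by both at once. The UE may also change its decisions in slots $p\ge1$ arbitrarily.
\end{myDef}

This class contains the following updates, when they use exact action values.
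\begin{itemize}
\item Greedy and rollout steps, including agent-by-agent policy iteration \cite{Bertsekas}, where both agents move between two evaluations.
\item Steps that maximize, at each state, the expected action value minus a nonnegative penalty which vanishes at the current mixed action. Tabular projected gradient, natural gradient and trust region steps have this form for every step size.
\end{itemize}
An exact best response is a finite sequence of local updates by one agent, since that agent can reach it by policy iteration. We place no restriction on the order of the updates. In particular, the UE may converge completely between any two updates of the satellite, as in the two-time-scale limit.

\subsection{Problem Formulation}

We ask how many local updates are needed to approach $V^*$, and whether one can predict that they will reach it. Put
\begin{equation}
\Gamma=\frac{\gamma}{4(1-\gamma)} .
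\end{equation}
We call $\pi$ \emph{far from optimal} if $V^\pi(s)\le V^*(s)-\Gamma$ at every state. In our instances the reward of a cycle lies in $[-1,1]$, so $\Gamma$ is a fraction $\gamma/8$ of the whole range of possible values.

\section{Convergence Analysis of Sequential Updating}

\subsection{MDP Formulation of Switch Networks}

A \emph{switch network} has $n\ge2$ switches. Switch $j$ has a parent $\pa(j)\in\{0,\ldots,j-1\}$ and a \emph{lock} $K_j$, which is an affine function on $\mathbb R^n$ with rational coefficients. Let $\Lambda\ge1$ be an integer that bounds, for each lock, the sum of the absolute values of its coefficients, including the constant term. For rational $\gamma$, put
\begin{equation}\label{eq:par}
\rho=\frac{\gamma}{4n},\qquad \eta=\frac{\rho^n}{128n^2\Lambda^2},\qquad \theta=2\eta\Lambda .
\end{equation}
Given $e\in\mathbb R^n$ and $e_0=1$, the game of switch $j$ has actions $\sigma=\pm1$ and payoffs
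\begin{equation}\label{eq:game}
\begin{aligned}
G_j(\sigma,\sigma)&=\sigma e_{\pa(j)},\\
G_j(\sigma,-\sigma)&=M_j:=-1-\eta K_j(e).
\end{aligned}
\end{equation}

We call $(\sigma,\sigma)$ the \emph{corner} $\sigma$. When $|e_{\pa(j)}|=1$, one corner pays $1$ and the other pays $-1$. A unilateral step out of the bad corner is profitable exactly when the lock is negative. After that step, the other agent can collect a gain of about $2$. A very weak signal thus releases a large change.

The first lemma realizes any such network as an MDP, although its couplings have arbitrary signs.

\begin{myLem}\label{lem:embed}
Fix $T$ and a rational $\gamma$. From a switch network one can build in polynomial time an instance with states $\{0,\ldots,n\}$, actions $\pm1$, rewards in $[-1,1]$ and first-slot transition probabilities at least $1/(4n)$. Slots $p\ge1$ carry no reward and no transition, and actions have no effect at state $0$. There are constants $w_j>0$ such that every policy $\pi$ determines a vector $e$ with the following properties.
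\begin{enumerate}
\item $Q^\pi(j,a,b)=V^\pi(0)+w_jG_j(a,b)$, and $e_j$ is the expectation of $G_j$ under $\pi$.
\item $|e_j|\le1+\theta$ and $|M_j+1|\le\theta$.
\item If $e=(1,\ldots,1)$, then $\pi$ is optimal. If $e_1\le-1/2$, then $\pi$ is far from optimal.
\end{enumerate}
\end{myLem}

\begin{proof}
See Appendix A.
\end{proof}

For a corner $\sigma$ at state $j$, let $u_j\in[0,2]$ be the sum of the two agents' probabilities of playing $-\sigma$. Let $m_j\le u_j$ be the probability that their actions differ. Define the \emph{margin}
\begin{equation}\label{eq:margin}
g_j=\sigma e_{\pa(j)}-M_j=1+\sigma e_{\pa(j)}+\eta K_j(e).
\end{equation}
We say that state $j$ is \emph{held} at the corner $\sigma$ if $g_j>4u_j$.

\begin{myLem}\label{lem:local}
For every policy $\pi$, switch $j$ and corner $\sigma$, the following statements hold.
\begin{enumerate}
\item $e_j=(1-u_j)\,\sigma e_{\pa(j)}+m_jM_j$.
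\item If state $j$ is held at $\sigma$, no local update from $\pi$ increases $u_j$.
\item If $\pi$ is an equilibrium and $d=|e_{\pa(j)}|>0$, then either $e_j=d$, or both $d\le-M_j$ and $e_j\le-d$.
\end{enumerate}
\end{myLem}

\begin{proof}
See Appendix B.
\end{proof}

\subsection{Convergence Time}

The \emph{counter network} is the chain $\pa(j)=j-1$ with $\Lambda=2n$ and
\begin{equation}\label{eq:counter}
\begin{aligned}
K_j(e)&=D_j-\mu_j,\qquad D_j=\sum_{i>j}(1-e_i),\\
\mu_j&=(\eta/10)^{n+2-j}.
\end{aligned}
\end{equation}
Read $e_j=-1$ as the bit $0$ and $e_j=1$ as the bit $1$, with switch $1$ as the most significant bit. A switch in its bad corner can leave only when all later bits are $1$. Its change of corner then reverses the signs of all later $e_i$. The policy therefore counts in binary. The tolerances $\mu_j$ are chosen so that partial, randomized moves cannot skip any count.

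\begin{myTheo}\label{thm:time}
Fix a rational $\gamma\in(0,1)$ and $T\ge1$. For each $N=n+1\ge3$, the counter network gives an instance with $N$ states, two actions per agent and numbers of $O(N^2\log N)$ bits, such that the following hold.
\begin{enumerate}
\item Every equilibrium, randomized or not, is optimal.
\item Let $\pi^0$ be any policy in which each agent plays $-1$ at state $1$ and $+1$ at state $2$, each with probability at least $1-\mu_1/2$. Let $\pi^0,\pi^1,\ldots$ be any sequence of local updates. If $\pi^t$ is not far from optimal, then the first $t$ updates can be split into $2^{N-3}$ consecutive groups, in each of which both agents change their policies.
\end{enumerate}
\end{myTheo}

\begin{proof}
See Appendix C.
\end{proof}

In particular, $t\ge2^{N-3}$. If the agents take turns, and each turn contains arbitrarily many updates, then more than $2^{N-3}$ turns are needed. Alternating exact best responses thus do converge to the optimum on this instance, but only after exponentially many turns.

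The initial policy is unrestricted outside two states. A uniformly random deterministic policy meets the condition with probability $1/16$, and some fully mixed policies meet it as well. Exploration is not the difficulty, since every state is reached in every cycle with probability at least $1/(4N)$.

Consequently, a convergence-time bound like the one in \cite[Thm.~2 and Cor.~1]{Cao} cannot follow from monotonic improvement and time-scale separation alone. This remains true if suboptimal equilibria are assumed not to exist.

\subsection{Convergence to the Optimum}

With other locks, the counter can drive an arbitrary computation. We use the following standard PSPACE-complete problem, called \emph{circuit iteration}. Given a circuit $f:\{0,1\}^m\to\{0,1\}^m$ and a string $x$, decide whether the first bit of $f^k(x)$ is $1$ for some $1\le k\le2^m$. Hardness follows by taking $f$ to be the transition map of a polynomial-space machine, with the first bit marking acceptance.

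\begin{myTheo}\label{thm:pspace}
Fix a rational $\gamma\in(0,1)$ and $T\ge1$. From $(f,x)$ one can build in polynomial time an instance with two actions per agent and a deterministic policy $\pi^0$. Every sequence of local updates that starts at $\pi^0$ and visits only deterministic policies has the following properties.
\begin{enumerate}
\item If the answer for $(f,x)$ is yes, every equilibrium in the sequence is optimal.
\item If the answer is no, every policy in the sequence is far from optimal.
\end{enumerate}
\end{myTheo}

\begin{proof}
See Appendix D.
\end{proof}

\begin{myCor}\label{cor:pspace}
Fix $\gamma$ and $T$ as above. Consider any deterministic algorithm that works in polynomial space, makes local updates through deterministic policies, and always stops at an equilibrium. Given an instance and a deterministic initial policy, it is PSPACE-complete to decide whether the algorithm stops at an optimal policy.
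\end{myCor}

\begin{proof}
Hardness follows from Theorem~\ref{thm:pspace}. For membership, run the algorithm and compare the final value with $V^*$, which is given by a linear program.
\end{proof}

Alternating best responses, where an agent keeps its policy if that policy is already a best response, are one such algorithm. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no efficiently checkable certificate can characterize the cases in which they reach the optimum.

\subsection{Design with an Announced Action}

Both lower bounds use the UE's ignorance of $a$ in the first slot. Suppose now that the satellite announces $a$, so that the UE uses a policy $\pi_L(\cdot|p,s,a)$ in every slot. Start from a deterministic $\pi_H$ and repeat the following round.
\begin{enumerate}
\item The UE computes a policy that is optimal against $\pi_H$ from every $(p,s,a)$, including the actions $a$ that $\pi_H$ does not currently select.
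\item The satellite switches to a deterministic policy that is greedy for the resulting action values.
\end{enumerate}
Let $V_k$ be the value after the first step of round $k=0,1,\ldots$

\begin{myPro}\label{pro:announce}
For every instance, $\|V^*-V_k\|_\infty\le\gamma^k\|V^*-V_0\|_\infty$. Moreover, $V_k=V^*$ whenever
\begin{equation*}
k\ge|\mathcal S|(|\mathcal A|-1)L,\qquad L=1+\Big\lfloor\frac{1}{1-\gamma}\ln\frac1{1-\gamma}\Big\rfloor .
\end{equation*}
\end{myPro}

\begin{proof}
See Appendix E. The information structure is that of \cite{Bertsekas,Kao}, and the argument is the action elimination method of \cite{Ye,HMZ,Scherrer}.
\end{proof}

The announcement is needed only during learning. The final $\pi_H$ is deterministic, so in the first slot the UE can infer $a$ from the state. In particular, the two models have the same $V^*$.

\section{Comparison and Scope}

Table~\ref{tab:cmp} compares the bounds. On the instance of Theorem~\ref{thm:time}, a one-bit announcement per cycle reduces the number of rounds from $2^{\Omega(N)}$ to $O(N)$.

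\begin{table}[h]
\centering
\caption{Worst-case number of improvement rounds with $N$ states and two actions per agent.}\label{tab:cmp}
\begin{tabular}{lll}
\hline
Setting & Discount & Rounds\\
\hline
One agent, Howard's rule \cite{Scherrer} & fixed & $O(N)$\\
One agent, Howard's rule \cite{Zhong} & tends to $1$ & $2^{\Omega(N)}$\\
Two agents, any local updates & fixed & $\ge2^{N-3}$\\
Two agents, announced action & fixed & $O(N)$\\
\hline
\end{tabular}
\end{table}

The lower bounds are worst-case statements, and we do not claim that a physical satellite link has this structure. The moves that open a lock have exponentially small gains. There is thus no conflict with polynomial bounds for finding an $\epsilon$-equilibrium \cite{Leonardos}.

Definition~\ref{def:local} does not cover sampling noise, entropy bonuses, momentum, parameters shared between states, or updates that accept a lower action value at one state for a gain elsewhere. Any of these may escape our instances. Theorem~\ref{thm:pspace} is proved only for deterministic policies.

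\section{Conclusion}

We studied how long two cooperating agents with different control cycles need to improve their policies one agent at a time. With exact action values and any fixed rational discount factor, all statewise improving rules can need exponentially many updates, even when every equilibrium is optimal. For deterministic policies, predicting whether such rules reach the optimum is PSPACE-hard. Changing step sizes or update frequencies cannot remove these obstacles, but letting the fast agent prepare a response to each action of the slow agent does. It remains open whether comparable lower bounds hold for entropy-regularized or noisy updates.

\appendices

\section{Proof of Lemma 1}

Let $q(1)=1/2$, and let $q(s)=1/(2n)$ for the other $n$ states. Put $w_j=\rho^{j-1}/2$. In slots $p\ge1$, the state stays unchanged and the reward is zero. In slot $0$, state $0$ gives reward zero and its successor has law $q$.

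For $j\ge1$ and a joint action $(a,b)$, write the entry in \eqref{eq:game} as $G_j(a,b)=\alpha+\sum_{i=1}^n\beta_ie_i$. Define
\begin{equation*}
r_0(j,a,b)=w_j\alpha,\qquad
P_0(i|j,a,b)=q(i)+\frac{\beta_iw_j}{\gamma w_i}
\end{equation*}
for $i\ge1$, and give the remaining probability to state $0$.

The corrections to $q(1),\ldots,q(n)$ have total absolute value at most $\rho/\gamma=1/(4n)$ when $a=b$. When $a\ne b$, their total is at most $\eta\Lambda\rho^{1-n}/\gamma\le1/(4n)$. Hence all transition probabilities are at least $1/(4n)$. Since $|\alpha|\le2$, the rewards lie in $[-1,1]$.

\emph{Part 1.} Write $V=V^\pi$ and define $e_j=(V(j)-V(0))/w_j$. Since $V(0)=\gamma\sum_sq(s)V(s)$, we have
\begin{align*}
Q^\pi(j,a,b)&=w_j\alpha+V(0)+\sum_{i\ge1}\frac{\beta_iw_j}{w_i}\big(V(i)-V(0)\big)\\
&=V(0)+w_jG_j(a,b).
\end{align*}
Averaging over $\pi$ shows that $e_j$ is the expectation of $G_j$.

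\emph{Part 2.} Let $E=\max_{0\le j\le n}|e_j|$, so that $E\ge1$ and $|M_j+1|\le\eta\Lambda E$. Each $e_j$ is a convex combination of $\pm e_{\pa(j)}$ and $M_j$. Induction on $j$ gives $|e_j|\le1+\eta\Lambda E$. Hence $E\le2$, and both bounds follow.

\emph{Part 3.} The equation for $V(0)$ gives
\begin{equation*}
V(0)=\frac{\gamma}{1-\gamma}\sum_{j\ge1}q(j)w_je_j,\qquad V(j)=V(0)+w_je_j.
\end{equation*}
Thus $e$ determines $V$. The policy that plays $(+1,+1)$ everywhere has $e=(1,\ldots,1)$. It selects the largest entry of every $G_j$, so it satisfies the Bellman optimality equation. This proves the first claim.

If $e_1\le-1/2$, then $q(1)w_1(1-e_1)\ge3/8$, while $1-e_j\ge-\theta$ for all $j$. At every state, therefore,
\begin{equation*}
V^*-V\ge\frac{\gamma}{1-\gamma}\Big(\frac38-\frac\theta2\Big)-\frac\theta2
=\frac{3\gamma/8-\theta/2}{1-\gamma}\ge\Gamma,
\end{equation*}
because $\theta\le\gamma/4$. \qed

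\section{Proof of Lemma 2}

Let $x$ and $y$ be the probabilities with which the satellite and the UE play $-\sigma$ at state $j$, so that $u_j=x+y$.

\emph{Part 1.} The probabilities of the two corners differ by $(1-x)(1-y)-xy=1-u_j$. The identity follows from \eqref{eq:game}.

\emph{Part 2.} In $G_j$, the satellite's payoff from $\sigma$ exceeds its payoff from $-\sigma$ by
\begin{equation}\label{eq:pref}
g_j+2yM_j\ge g_j-4y .
\end{equation}
The same holds for the UE with $x$ in place of $y$. If $g_j>4u_j$, both agents strictly prefer $\sigma$ as long as neither $x$ nor $y$ has increased. By induction over the moves of the update, neither ever increases.

\emph{Part 3.} Take $\sigma$ to be the sign of $e_{\pa(j)}$, and put $A=-M_j>0$ and $y^*=(d+A)/(2A)>0$. By the left side of \eqref{eq:pref}, the satellite strictly prefers $\sigma$ when $y<y^*$. In that case $x=0$, so the UE also strictly prefers $\sigma$. Then $y=0$ and $e_j=d$. The case $x<y^*$ is symmetric.

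Otherwise $x,y\ge y^*$. Then $y^*\le1$, which means $d\le A$. Since $x>0$, the action $-\sigma$ is a best reply of the satellite. Hence $e_j=-(1-y)A-yd\le-d$. \qed

\section{Proof of Theorem 1}

The locks \eqref{eq:counter} respect the bound $\Lambda=2n$. For fixed $\gamma$, the number $\eta$ has $O(n\log n)$ bits and each $\mu_j$ has $O(n^2\log n)$ bits. This gives the claimed size.

\subsection{Every Equilibrium Is Optimal}

At an equilibrium, Lemma~\ref{lem:local}(3) and induction give $|e_j|\ge|e_{j-1}|\ge1$ for all $j$. Suppose that the second alternative of that lemma occurs, and let $j$ be the last index at which it does. Then $e_i\ge1$ for all $i>j$, so $K_j(e)\le-\mu_j<0$. Hence $-M_j<1\le|e_{j-1}|$, which contradicts that alternative. Therefore $e=(1,\ldots,1)$, and the policy is optimal by Lemma~\ref{lem:embed}(3).

\subsection{Stages}

Put $\delta=1/(8n)$. From \eqref{eq:par} and \eqref{eq:counter},
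\begin{equation}\label{eq:small}
\eta\le n\theta\le\frac\delta8,\qquad \mu_i\le\frac{\eta^2}{100},\qquad \sum_{l\le i}\mu_l\le\frac32\mu_i .
\end{equation}
We also use $|e_i|\le1+\theta\le2$ and $-2\le M_i<0$ throughout.

Let $0\le k\le2^n-2$ have binary digits $c_1\cdots c_n$, with $c_1$ the most significant. Put
\begin{equation*}
\varepsilon_0=1,\qquad \varepsilon_i=2c_i-1,\qquad \sigma_i=\varepsilon_{i-1}\varepsilon_i .
\end{equation*}
Let $j$ be the last index with $c_j=0$. Passing from $k$ to $k+1$ reverses $\varepsilon_j,\ldots,\varepsilon_n$. It therefore reverses $\sigma_j$ and no other $\sigma_i$.

In stage $k$, we measure $u_i$ and $g_i$ at the corner $\sigma_i$. Consider the policies which satisfy, for all $i<j$,
\begin{equation}\label{eq:upper}
u_i\le\mu_i\ \text{ if } c_i=0,\qquad u_i\le\delta\ \text{ if } c_i=1 .
\end{equation}
Among them, define three sets:
\begin{itemize}
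\item $W_k$ (waiting) contains those with $u_j\le\mu_j$;
\item $R_k$ (released) contains those with $u_i\le\mu_i$ for all $i>j$;
\item $F_k$ (finished) contains the members of $R_k$ with $u_j\ge2-\delta$.
\end{itemize}
A policy in $F_k$ is within $\delta$ of the new corner at state $j$. It is also within $\mu_i$ of the corner at every state $i$ whose digit in $k+1$ is zero. Thus $F_k\subseteq W_{k+1}$ whenever $k+1\le2^n-2$.

\emph{Claim.} A local update from $R_k\setminus F_k$ stays in $R_k$. A local update from $W_k\setminus R_k$ stays in $W_k$.

To prove the claim, fix a policy in one of these two sets and put $z_i=\varepsilon_ie_i$. By Lemma~\ref{lem:local}(1),
\begin{equation*}
z_0=1,\qquad z_i=(1-u_i)z_{i-1}+\varepsilon_im_iM_i .
\end{equation*}
It follows that $z_i\ge z_{i-1}-4u_i$. If $z_{i-1}>0$, then $z_i\le z_{i-1}$ when $c_i=1$, and $z_i\le z_{i-1}+2u_i$ when $c_i=0$. By \eqref{eq:small} and \eqref{eq:upper},
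\begin{equation}\label{eq:z}
\tfrac12\le z_i\le1+3\mu_i\qquad(1\le i<j).
\end{equation}
On $W_k$, the same bounds hold for $i=j$.

Next, $\sigma_je_{j-1}=-z_{j-1}$, so $e_j\le(u_j-1)z_{j-1}$. In both sets $u_j<2-\delta$. Hence
\begin{equation}\label{eq:ej}
e_j\le(1-\delta)(1+\theta)\le1-\delta/2 .
\end{equation}

\emph{Step 1: every state $i<j$ is held.} If $c_i=1$, then $g_i=z_{i-1}-M_i>1>4\delta$. If $c_i=0$, then \eqref{eq:ej} gives $D_i\ge\delta/2-n\theta\ge3\delta/8$. Therefore
\begin{equation*}
g_i=1-z_{i-1}+\eta(D_i-\mu_i)\ge\tfrac38\eta\delta-4\mu_i>4\mu_i .
\end{equation*}

\emph{Step 2: on $R_k\setminus F_k$, every state $i>j$ is held.} Here $\sigma_{j+1}=-1$, and $\sigma_i=1$ for $i>j+1$. Put $h_i=\sigma_ie_{i-1}$. By \eqref{eq:ej}, $h_{j+1}\ge-1+\delta/2$. By Lemma~\ref{lem:local}(1), $h_{i+1}=e_i\ge h_i-4\mu_i$ for $j<i<n$. Thus, for every $i>j$,
\begin{equation*}
g_i=h_i-M_i\ge\delta/2-6\mu_n-\theta>4\mu_n\ge4u_i .
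\end{equation*}

\emph{Step 3: on $W_k\setminus R_k$, state $j$ is held.} This set is empty when $j=n$, so let $j<n$. Suppose that $g_j\le4\mu_j$. Since
\begin{equation*}
g_j=1-z_{j-1}+\eta(D_j-\mu_j)\ge\eta D_j-4\mu_j,
\end{equation*}
we obtain $D_j\le8\mu_j/\eta=0.8\mu_{j+1}$. Each term of $D_j$ is at least $-\theta$. Consequently, $e_l\ge1-D_j-n\theta>0$ for every $l>j$.

Also $e_j=-z_j<0$. It follows that $\sigma_le_{l-1}=|e_{l-1}|$ for every $l>j$, and Lemma~\ref{lem:local}(1) gives
\begin{equation*}
0<e_l\le(1-u_l)|e_{l-1}| .
\end{equation*}
Starting from $|e_j|\le1+3\mu_j$, induction yields $e_l\le(1-u_l)(1+3\mu_j)$. Hence $1-e_l\ge u_l-3\mu_j$. Summing over $l>j$ shows that each such $l$ has
\begin{equation*}
u_l\le D_j+3n\mu_j\le(0.8+0.3n\eta)\mu_{j+1}\le\mu_l .
\end{equation*}
The policy would then belong to $R_k$, a contradiction. So $g_j>4\mu_j\ge4u_j$.

Steps 1--3 and Lemma~\ref{lem:local}(2) prove the claim.

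\subsection{Counting the Updates}

Let $k_0=2^{n-2}-1$ and $k_1=2^{n-1}-2$. The digits of $k_0$ are $001\cdots1$, so $j=2$, $\sigma_1=-1$ and $\sigma_2=1$ in that stage. The assumption on $\pi^0$ therefore gives $\pi^0\in W_{k_0}$.

Put $t_{k_0-1}=0$. For $k_0\le k\le k_1$, let $t_k$ be the first time at or after $t_{k-1}$ at which the policy lies in $F_k$, with $t_k=\infty$ if there is none. If $t_{k-1}$ is finite, the policy at that time lies in $W_k$. By the claim, it remains in $W_k\cup R_k$ until time $t_k$.

In all these stages $c_1=0$ and $j>1$. By \eqref{eq:z}, $e_1\le-1/2$, so the policy is far from optimal. If $\pi^t$ is not far from optimal, we must therefore have $t>t_{k_1}$.

Between times $t_{k-1}$ and $t_k$, the quantity $u_j$ of stage $k$ rises from at most $\mu_j$ to at least $2-\delta$. Each agent contributes at most $1$ to $u_j$, so both agents change their policies in this interval. There are $k_1-k_0+1=2^{N-3}$ such intervals. Adding the remaining updates to the last one gives the required groups. \qed

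\section{Proof of Theorem 2}

\subsection{Simulating a Bit Machine}

Consider bits $c_1,\ldots,c_n$, parents $\pa(j)<j$, and affine functions $L_j$ with integer coefficients. Bit $j$ is \emph{enabled} if $c_j=0$ and $L_j(c)\le0$. \emph{Firing} it complements $c_j$ and all its descendants. Form the switch network with the same parents and the locks
\begin{equation*}
K_j(e)=L_j\big((\mathbf 1+e)/2\big)-\tfrac12 .
\end{equation*}

Put $\varepsilon_0=1$ and $\varepsilon_j=2c_j-1$. Let $\pi_c$ be the policy that plays the corner $\sigma_j=\varepsilon_{\pa(j)}\varepsilon_j$ at each state $j\ge1$. We ignore the actions that have no effect. Under $\pi_c$ we have $e=\varepsilon$, and firing $j$ changes only the corner at $j$.

By \eqref{eq:margin}, the margin of state $i$ under $\pi_c$ is
\begin{equation*}
g_i=1+\varepsilon_i+\eta\big(L_i(c)-\tfrac12\big).
\end{equation*}
It is positive unless $i$ is enabled. If no bit is enabled, all states $i\ge1$ are held, and no local update changes $\pi_c$.

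Suppose that exactly one bit $j$ is enabled, and let $c'$ result from firing it. All other states $i\ge1$ are held. At $j$, the old corner pays $-1$, disagreement pays $M_j\in(-1,1)$, and the new corner pays $1$. The new action is thus strictly dominant for both agents.

The same conclusions hold at the two \emph{intermediate} policies, in which exactly one agent has switched at $j$. Indeed, there $e_j=M_j$, each descendant $i$ of $j$ has $e_i=-M_j\varepsilon_i$, and the other coordinates are unchanged. Hence $\|e-\varepsilon\|_\infty\le\theta$. Each lock changes by at most $\Lambda\theta<1/2$ and keeps its sign. In particular $M_j>-1$, so the new action remains strictly dominant at $j$ and all $|e_i|\le1$. A state $i\ne j$ with $c_i=0$ has margin at least $\eta K_i(e)>0$. A state with $c_i=1$ has margin greater than $1$.

Therefore, a local update from $\pi_c$ or an intermediate policy to a deterministic policy can only produce $\pi_c$, an intermediate policy, or $\pi_{c'}$. Neither $\pi_c$ nor an intermediate policy is an equilibrium. As long as at most one bit is enabled at a time, every sequence in the theorem follows the run of the machine and cannot reach an equilibrium while a bit is enabled.

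\subsection{A Machine for Circuit Iteration}

The machine has the following bits.
\begin{itemize}
\item An accept bit, which is bit $1$. Its parent is $0$ and it has no children.
\item Clock bits $Z_1,\ldots,Z_m$. The parent of $Z_1$ is $0$, and the parent of $Z_{i+1}$ is $Z_i$.
\item As children of $Z_m$: two $m$-bit registers $C$ and $C'$, scratch bits, and tokens $\tau_1,\ldots,\tau_R$.
\end{itemize}
The scratch bits are the inputs and gates of a circuit of two-input NOR gates that maps the complement $\bar y$ of a string $y$ to $f(y)$. Denote its outputs by $Y_1,\ldots,Y_m$.

A \emph{sweep} executes $R$ instructions of the form $v_r\leftarrow v_r\vee\psi_r$, in the following order.
\begin{enumerate}
\item Set the $i$th scratch input with $\psi=C_i\vee C_i'$, for every $i$.
\item Set the scratch gates in topological order, with $\psi$ the NOR of the gate's inputs.
\item Set the accept bit with $\psi=Y_1$.
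\item For every $i$, set $C_i$ with $\psi=Z_m\vee Y_i$, and set $C_i'$ with $\psi=\neg Z_m\vee Y_i$.
\item Set every scratch bit with $\psi=\text{true}$.
\end{enumerate}

We enforce this order by Boolean guards, with $\tau_0=\text{true}$.
\begin{itemize}
\item The guard of $\tau_r$ is $\tau_{r-1}\wedge(v_r\vee\neg\psi_r)$.
\item For an instruction $r$ in groups 1--4, the guard of $v_r$ is $\tau_{r-1}\wedge\neg\tau_r\wedge\psi_r$. If $v_r$ is a scratch bit and $r'$ is its instruction in group 5, we take the disjunction of this guard with $\tau_{r'-1}$.
\item The guard of $Z_i$ is $\tau_R\wedge Z_{i+1}\wedge\cdots\wedge Z_m$.
\end{itemize}

Each guard can be written as $L^0_j(c)\le0$ with polynomially bounded integer coefficients. For a clock bit, count the false literals. Every other guard is built by adding a bounded number of literals, one at a time. If $L\le0$ represents $\psi$ and $|L|\le h$ on the cube for an integer $h$, then $L+(h+1)(1-\ell)\le0$ represents $\ell\wedge\psi$, and $L-h\ell\le0$ represents $\ell\vee\psi$.

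Finally, choose a polynomially bounded integer $h_0$ with $|L_j^0|\le h_0$ on $[-1,2]^n$ for all $j$. Put $L_1=L_1^0$, and $L_j=L_j^0-h_0c_1$ for $j\ge2$. This modification has no effect until the accept bit fires.

Start with $C'=\bar x$ and all other bits zero, and let $\pi^0$ be the corresponding policy. Consider the run before the accept bit fires. When exactly the first $r-1$ tokens are set, a single bit is enabled. It is $v_r$ if $v_r=0$ and $\psi_r$ is true, and it is $\tau_r$ otherwise. When all tokens are set, the only enabled bit is the last zero of the clock, if there is one. Firing it increments the clock and complements all children of $Z_m$. In particular, it clears the tokens and the scratch bits.

Suppose that a sweep starts with $Z_m=0$, $C=0$ and $C'=\bar y$. It computes $Y=f(y)$, and ends with $C=f(y)$ and with $C'$ equal to all ones. After the clock fires, $Z_m=1$, $C=\overline{f(y)}$ and $C'=0$. The case $Z_m=1$ is symmetric. Thus the sweep at clock value $k$ computes $f^{k+1}(x)$, for $0\le k<2^m$. The accept bit fires if and only if the answer is yes. Otherwise the machine halts after the last sweep.

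\subsection{The Two Cases}

If the answer is no, the agents play $(-1,-1)$ at state $1$ throughout. Then $e_1=-1$, and every policy in the sequence is far from optimal by Lemma~\ref{lem:embed}(3).

If the answer is yes, no equilibrium occurs before the accept bit has fired. From then on, state $1$ is held at $(+1,+1)$, because its margin is at least $2-\theta$. Hence $e_1=1$. The choice of $h_0$ gives $K_j(e)<0$, and so $-M_j<1$, for all $j\ge2$. At an equilibrium, Lemma~\ref{lem:local}(3) and induction on $j$ now give $e_j=1$ for all $j$. The equilibrium is therefore optimal. \qed

\section{Proof of Proposition 1}

For a value vector $V$, let $(\mathcal TV)(s,a)$ be the largest expected reward of one cycle plus $\gamma$ times the expected next value. Here the cycle starts in $s$, the satellite holds $a$, and the maximum is over the UE's decisions. This map is monotone and $\gamma$-Lipschitz in the maximum norm, and $V^*(s)=\max_a(\mathcal TV^*)(s,a)$.

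Let $\pi_H^k$ be the satellite's policy at the start of round $k$, and put $(\mathcal T_kV)(s)=(\mathcal TV)(s,\pi_H^k(s))$. The UE responds optimally from every $(p,s,a)$. Thus $V_k$ is the fixed point of $\mathcal T_k$, and the satellite's action values are $\mathcal TV_k$.

The greedy step gives $\mathcal T_{k+1}V_k=\max_a\mathcal TV_k\ge V_k$. By monotonicity,
\begin{equation*}
V^*\ge V_{k+1}\ge\max_a\mathcal TV_k .
\end{equation*}
This proves $\|V^*-V_{k+1}\|_\infty\le\gamma\|V^*-V_k\|_\infty$.

Let $\Delta(s,a)=V^*(s)-(\mathcal TV^*)(s,a)\ge0$, and let $\Delta_k=\max_s\Delta(s,\pi_H^k(s))$. Since $V_k\le\mathcal T_kV^*$ and $\mathcal T_k$ is a contraction,
\begin{equation*}
\Delta_k\le\|V^*-V_k\|_\infty\le\frac{\Delta_k}{1-\gamma}.
\end{equation*}
If $\Delta_k>0$ and $l\ge L$, it follows that
\begin{equation*}
\Delta_{k+l}\le\frac{\gamma^l\Delta_k}{1-\gamma}<\Delta_k .
\end{equation*}
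A pair $(s,a)$ that attains $\Delta_k$ is therefore never used from round $k+L$ on. At most $|\mathcal S|(|\mathcal A|-1)$ pairs have $\Delta(s,a)>0$. Hence $\Delta_k=0$, and $V_k=V^*$, after the stated number of rounds. \qed

\end{document}
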